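# Random extrapolation asymptotically accelerates the greedy average block Kaczmarz method with a small threshold

Claude

*Autonomous unpublished manuscript*

**Abstract:** The greedy average block Kaczmarz (GABK) method multiplies its adaptive stepsize by a fixed factor $2-\delta$. We draw $\delta$ independently at every step: it is uniform on $(0,2)$ with probability $p$, and zero otherwise. Let $\kappa$ be the condition number of the row-normalized matrix. For $0<p\le 1/3$, every consistent system, and every greedy threshold below a matrix-dependent positive bound, we prove that the asymptotic convergence factor is almost surely at most $\exp(-p^2/(800\kappa))$. This is the order of the conjugate gradient bound, whereas a fixed $\delta$ can give $1-\Theta(\kappa^{-2})$. The iteration uses no momentum and no spectral estimates, and its error never increases. With threshold zero, the result gives square-root acceleration of randomly relaxed steepest descent on every positive definite quadratic. We also treat the purely uniform relaxation of Raydan and Svaiter, for a generic starting point, when no singular value lies in $(\sigma_{\max}/6,\sigma_{\max}/\sqrt2]$.

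**Keywords:** block Kaczmarz; extrapolated stepsize; random relaxation; acceleration; steepest descent

**Mathematics Subject Classification:** 65F10, 65K05, 60J05

## 1. Introduction

Consider a consistent system of linear equations

$$Ax=b, \tag{1.1}$$

where $A\in\mathbb R^{m\times n}$ has no zero row, and let $x^*=A^\dagger b$. Dividing each equation by the norm of its row gives $\hat Ax=\hat b$. We write $\sigma_{\max}$ and $\sigma_{\min}$ for the extreme nonzero singular values of $\hat A$, and $\kappa=\sigma_{\max}/\sigma_{\min}$.

The Kaczmarz method [1] projects onto one equation at a time, and its block versions [2,3] project onto several. Necoara [4] replaced the block projection by an extrapolated average of single projections. Niu and Zheng [5] selected blocks by comparing residuals with the largest one. Wen, Yin, Liao and Huang [6] combined these ideas in the greedy average block Kaczmarz (GABK) method. With equal weights and $r_k=\hat b-\hat Ax_k$, it selects

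$$\mathcal J_k=\Big\{i:\ |r_k^{(i)}|^2\ge\zeta\max_j|r_k^{(j)}|^2\Big\} \tag{1.2}$$

and computes

$$x_{k+1}=x_k+(2-\delta)\frac{\|u_k\|_2^2}{\|\hat A^Tu_k\|_2^2}\,\hat A^Tu_k. \tag{1.3}$$

Here $u_k$ agrees with $r_k$ on $\mathcal J_k$ and vanishes elsewhere. Related methods appear in [7,8].

The decrease guaranteed by [6, Theorem 2.1] is proportional to $\delta(2-\delta)\sigma_{\min}^2$. That estimate favours $\delta=1$ and gives no reason to have the parameter at all. We ask whether $\delta$ can instead change the order of convergence, from $\kappa^2$ steps per digit to $\kappa$.

For $\zeta=0$, iteration (1.3) is steepest descent with a relaxed exact line search, applied to $\hat A\hat A^Ty=\hat b$. In that setting the question has a long history. Akaike [9] explained the slow zigzag of the unrelaxed method. Raydan and Svaiter [10] proved convergence under relaxation and observed a large speed-up when the relaxation factor is uniform on $(0,2)$. Fast irregular behaviour of gradient iterations is studied further in [11,12].

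Rigorous acceleration is known when the stepsizes are fitted to the spectrum. The Chebyshev stepsizes in [4] and the random arcsine stepsizes in [13,14] use given spectral bounds, and the method of [15] estimates such bounds from the run. We know of no earlier proof that independent relaxation factors with one fixed law, chosen without reference to the matrix, give the square-root rate.

We prove this for an explicit law. For example, take $\delta=0$ with probability $2/3$ and $\delta$ uniform on $(0,2)$ otherwise. Then, for every system (1.1), every $x_0\in\operatorname{range}(A^T)$ and every $\zeta\le\zeta_0(A)$,

$$\limsup_{k\to\infty}\|x_k-x^*\|_2^{1/k}\le\exp\Big(-\frac1{7200\,\kappa}\Big)\quad\text{almost surely}.$$

The statement is asymptotic, the positive number $\zeta_0(A)$ is not explicit, and $\delta$ ranges over $[0,2)$ rather than the interval $(0,1]$ of [6].

The mechanism is simple when there are two singular values. With probability of order $1/\kappa$, a random step almost removes the top component of the residual, and the next adaptive step is then very long. The difficulty is that long steps amplify all intermediate components. Lemma 2.2 controls them by a two-step inequality with no error term, in every dimension.

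We use three ideas from earlier work. The spectral measure of the residual comes from [9]. The tendency of doubled steps to favour the top eigenvector was identified in [16]. The equality of growth rates of coexisting components under a stationary law is a standard tool in stochastic persistence [17].

Section 2 gives the algorithm and its convergence analysis. Section 3 contains two analytic examples, and Section 4 concludes.

## 2. A randomly extrapolated greedy average block Kaczmarz algorithm

Algorithm 1 differs from GABK only in the choice of $\delta$. The value $\delta_k=0$ reflects $x_k$ in the averaged hyperplane.

> **Algorithm 1: GABK with random extrapolation.**
>
> **Input:** $A$, $b$, $x_0\in\operatorname{range}(A^T)$, $\zeta\in[0,1]$, $p\in(0,1]$.
>
> **For** $k=0,1,\dots$, as long as $r_k\ne0$:
> 1. Form $\mathcal J_k$ by (1.2), and form $u_k$.
> 2. Independently of the past, draw $\delta_k$ uniformly from $(0,2)$ with probability $p$, and set $\delta_k=0$ otherwise.
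> 3. Compute $x_{k+1}$ by (1.3) with $\delta=\delta_k$.

If the algorithm stops, all later iterates are defined to be $x^*$. The error $e_k=x_k-x^*$ lies in $\operatorname{range}(A^T)$. Since $\langle\hat A^Tu_k,e_k\rangle=-\|u_k\|_2^2$, the step is well defined and

$$\|e_{k+1}\|_2^2=\|e_k\|_2^2-\delta_k(2-\delta_k)\frac{\|u_k\|_2^4}{\|\hat A^Tu_k\|_2^2}\le\|e_k\|_2^2. \tag{2.1}$$

We first take $\zeta=0$. Put $H=\hat A^T\hat A$ and $\theta=2-\delta$. Thus $\theta$ is uniform on $(0,2)$ with probability $p$ and equals $2$ otherwise. Let $\lambda_1<\dots<\lambda_N$ be the distinct positive eigenvalues of $H$, with spectral projectors $P_i$. To a nonzero error $e$ we attach the probability measure

$$\nu(\{\lambda_i\})=\frac{\lambda_i\|P_ie\|_2^2}{e^THe}.$$

For any finitely supported probability measure $\nu$ on $(0,\infty)$, write

$$h=\int\lambda\,d\nu,\qquad a=\frac\theta h,\qquad Q_j=\int\lambda^j(1-a\lambda)^2\,d\nu\quad(j=0,1).$$

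One step maps $e$ to $(I-aH)e$ and multiplies $e^THe$ by $Q_0$. It replaces $\nu$ and $h$ by

$$d\nu^+=\frac{(1-a\lambda)^2}{Q_0}\,d\nu,\qquad h^+=\frac{Q_1}{Q_0}. \tag{2.2}$$

With $q=h^{-2}\int\lambda^2d\nu\ge1$, expansion and the Cauchy–Schwarz inequality give

$$Q_0=1-2\theta+q\theta^2\ge(1-\theta)^2,\qquad Q_1/h\ge(1-q\theta)^2. \tag{2.3}$$

For $\theta\neq1$ the map (2.2) is therefore continuous. It defines a Feller Markov chain on the compact simplex of probability measures on $\{\lambda_1,\dots,\lambda_N\}$. By dominated convergence, the function

$$f(\nu)=\tfrac12\,\mathbb E\log Q_0$$

is continuous on this simplex. Direct integration also gives, for $x>0$,

$$\varphi(x):=\mathbb E\log|1-\theta x|=\Big(1-\frac p{2x}\Big)\log|2x-1|-p. \tag{2.4}$$

At $x=1/2$ this means $-\infty$ if $p<1$ and $-1$ if $p=1$. We write $\mathbb E_u$ for expectation over a uniform $\theta\in(0,2)$.

**Lemma 2.1.** *The following inequalities hold.*

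*(i) Let $x\ge1$. Then $\varphi(x)\le2\log x-p$. Moreover, $\varphi(\tau x)\ge\varphi(x)+\log\tau$ for $\tau\ge1$, and $\varphi(\Lambda x)<\varphi(x)$ for $p/2<\Lambda<1$.*

*(ii) For real $h$ and $v\ge0$,*
$$\mathbb E_u\log_+\frac v{|\theta-h|}\le v,\qquad \mathbb E_u\log\Big(1+\frac{v^2}{(\theta-h)^2}\Big)\le\pi v.$$

*(iii) The function $F(x)=(1+x)\log|1+x|-x$ is at most $x^2/2$ for $x\ge0$ and at most $9x^2/8$ for $x\le0$.*

*Proof.* (i) The first bound follows from $2x-1\le x^2$. The second follows from

$$x\varphi'(x)=\frac p{2x}\log(2x-1)+\frac{2x-p}{2x-1}\ge1\qquad(x\ge1).$$

This also gives the third bound when $\Lambda x\ge1$. If $p/2<\Lambda x<1$, then (2.4) gives $\varphi(\Lambda x)<-p\le\varphi(x)$.

(ii) The density of $\theta$ is at most $1/2$, and the corresponding integrals over the real line are $2v$ and $2\pi v$.

(iii) For $x\ge0$, use $F(0)=F'(0)=0$ and $F''\le1$. For $-1\le x\le0$, the inequality $\log(1+x)\le x$ gives $F(x)\le x^2$. For $x=-1-v$ with $v>0$, the tangent bound $-v\log v\le\exp(-9/4)+5v/4$ gives

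$$F(x)\le1+\exp(-9/4)+\tfrac94v\le\tfrac98(1+v)^2.\qquad\square$$

The next lemma is the main estimate. For a measure $\nu$ on $(0,1]$, define

$$D(\nu)=\mathbb E\log(Q_1/h)-2\varphi(1/h),\qquad \mathcal B=\Big\{\nu:\ 2\int\lambda^2d\nu\le\int\lambda\,d\nu\Big\}.$$

When $\nu(\{1\})>0$, the number $D(\nu)$ is the expected increment of $\log(h/\nu(\{1\}))$, so it will average to zero. The set $\mathcal B$ will describe states whose top component has almost been removed.

Recall that a measure with at least two atoms has a two-point Gauss rule. This is a measure with two positive weights and the same moments of degrees $0,\dots,3$. Its nodes lie in the convex hull of the original support.

**Lemma 2.2.** *Assume one of the following:*

$$\text{(A)}\quad p\le\tfrac13,\ \ s_0=\tfrac13;\qquad\qquad\text{(B)}\quad p=1,\ \ s_0=\tfrac1{18}.$$

*Let $\nu$ be a finitely supported probability measure on $(0,1]$ with at least two atoms, and let $t_1<t_2$ be its Gauss nodes. For $t_1\le s\le s_0$ and $c\in\{1/2,1\}$,*

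$$\mathbb E\log\Big|1-\frac s{h^+}\Big|+cD(\nu)\le-\frac1{30}\mathbf 1_{\mathcal B}(\nu). \tag{2.5}$$

*Proof.* Both sides depend only on moments of degree at most three, so we replace $\nu$ by its Gauss rule. Multiply the nodes, $h$, $h^+$ and $s$ by $\tau=1/t_2\ge1$, and keep the same symbols for the rescaled quantities. The nodes are now $t=t_1/t_2$ and $1$, with weights $(1-h)/(1-t)$ and $(h-t)/(1-t)$. Also $t\le s\le s_0\tau$. Put

$$\eta=\frac th\in(0,1),\qquad \Delta=\log\frac{Q_1}{h(1-a)^2},\qquad L=\mathbb E\Big[\log\Big|1-\frac s{h^+}\Big|+c\Delta\Big].$$

By Lemma 2.1(i), the left side of (2.5) is at most $L-2c\log\tau\le L-\log\tau$.

The ratio of the second moment to the first is now $1+t-\eta$. Hence, if $\eta\le1/4$ and the original measure belongs to $\mathcal B$, then $\tau\ge3/2$. It therefore suffices to prove

$$L-\log\tau\le-\tfrac1{30},\qquad\text{or else}\qquad \eta\le\tfrac14\ \text{ and }\ L\le0. \tag{2.6}$$

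*Case 1: $s>1/2$.* Since $0<h^+\le1$, we have $|1-s/h^+|\le sQ_0/Q_1$. Put $\alpha=1/h$, so that $1\le q\le\alpha$. For $c=1/2$, use the second inequality in (2.3). For $c=1$, use $Q_0\le1-2\theta+\alpha\theta^2$. With $v=q$ and $v=\alpha$ respectively, we obtain

$$L\le\log s+\mathbb E\log\frac{\alpha(1-2\theta+v\theta^2)}{|1-v\theta|\,|1-\alpha\theta|}.$$

At $\theta=2$ the fraction is at most $\alpha(4\alpha-3)/(2\alpha-1)^2\le9/8$. For the uniform part, Jensen's inequality and (2.4) with $p=1$ give

$$\mathbb E_u\log\frac{1-2\theta+v\theta^2}{|1-v\theta|}\le\log\frac{4v/3-1}{2v-1}+\frac{\log(2v-1)}{2v}+1\le\log\tfrac23+\exp(-1)+1<1.$$

Lemma 2.1(i) with $p=1$ gives $\log\alpha-\mathbb E_u\log|1-\alpha\theta|\le1$. Thus

$$L-\log\tau\le\log s_0+2p+\frac{1-p}8<-\frac13$$

under either (A) or (B).

In the remaining cases $s\le1/2$. Set

$$z=\frac{s-t}{1-s}\in[0,1],\qquad y=\sqrt{h(1-h)}\,\frac{1-\eta\theta}{h-\theta}.$$

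Substituting the two weights in $Q_0$ and $Q_1$ yields

$$\Big|1-\frac s{h^+}\Big|\exp\Delta=\frac{|1-\eta-zy^2|}{1+z},\qquad \exp\Delta=\frac{1-\eta+ty^2}{1-t}. \tag{2.7}$$

We shall use $\log(1+z)\ge2z/3$. Under (B) we also have $\tau\ge18s\ge18z/(1+z)$. The logarithm of the last expression is concave in $z$, vanishes at $1/17$, and exceeds $2$ at $z=1$. Consequently,

$$\log\tau\ge2\big(z-\tfrac1{17}\big)_+\qquad\text{under (B)}. \tag{2.8}$$

*Case 2: $s\le1/2$ and $\eta>1/4$.* Note that $|1-\eta\theta|\le1$. For $c=1$, we use

$$|1-\eta-zy^2|\le\frac34\max\Big\{1,\frac z{3(\theta-h)^2}\Big\}.$$

The maximum equals $1$ at $\theta=2$. By (2.7) and Lemma 2.1(ii),

$$L\le-\log(1+z)+\log\tfrac34+\tfrac{2p}{\sqrt3}\sqrt z.$$

For $c=1/2$, (2.7) gives

$$(1+z)\Big|1-\frac s{h^+}\Big|\exp(\Delta/2)\le\frac{\max\{1-\eta,zy^2\}}{\sqrt{1-\eta+ty^2}}\le\max\Big\{\frac{\sqrt3}2,\ \frac{z\sqrt{1-h}\,|1-\eta\theta|}{\sqrt\eta\,|\theta-h|}\Big\}.$$

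The last entry is at most $2z/|\theta-h|$. At $\theta=2$ it is at most $1/2$, because $2\sqrt{1-h}\le2-h$ and $(1-2\eta)^2\le\eta$. Lemma 2.1(ii) now gives

$$L\le-\log(1+z)+\tfrac12\log\tfrac34+\tfrac{4p}{\sqrt3}z.$$

Since $2\sqrt z\le4z+1/4$, both values of $c$ satisfy

$$L\le\big(2.31p-\tfrac23\big)z-0.143.$$

Under (A), this is less than $-0.039$. Under (B), (2.8) gives $L-\log\tau\le1.65/17-0.143<-0.045$. So (2.6) holds.

*Case 3: $s\le1/2$ and $\eta\le1/4$.* Define

$$w=\sqrt{\frac{z(1-h)}{h(1-\eta)}},\qquad \rho=wt,\qquad Z=\frac{zy^2}{1-\eta}=\frac{w^2(1-at)^2}{(1-a)^2}.$$

Then $\rho^2\le\eta^2/3$ and $\rho^2\le t$. By (2.7), $\Delta\ge\log(1-\eta)$, and hence

$$L\le-\frac\eta2-\log(1+z)+\mathbb E\log|1-Z|. \tag{2.9}$$

At $\theta=2$ we have $0\le Z\le1/3$, so this value contributes nonpositively to the last expectation.

For the uniform part we integrate exactly. This is needed because terms of order $\sqrt z$ cancel. We have

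$$1-Z=(1-\rho^2)\Big(1-\frac{\beta_1}{1-a}\Big)\Big(1+\frac{\beta_2}{1-a}\Big),\qquad \beta_1=\frac{w(1-t)}{1-\rho},\quad \beta_2=\frac{w(1-t)}{1+\rho}.$$

The variable $1-a$ is uniform on $(-\ell,1)$, where $\ell=2/h-1$. For every real $\beta$,

$$\mathbb E_u\log\Big|1+\frac\beta{1-a}\Big|=\frac h2\big[F(\beta)+\ell F(-\beta/\ell)-\beta\log\ell\big].$$

Furthermore, $0\le\beta_2\le\beta_1\le w/(1-\rho)$ and $\beta_1-\beta_2\le2w^2t$. Lemma 2.1(iii) therefore implies

$$\begin{aligned}
\mathbb E_u\log|1-Z|&\le\frac{13}{16}\,h\Big(1+\frac1\ell\Big)\frac{w^2}{(1-\rho)^2}+hw^2t\log\ell\\
&\le\frac{13z}{16(1-\eta)(1-\eta/\sqrt3)^2}+\frac{z\eta\,h\log(2/h)}{1-\eta}.
\end{aligned}$$

In the first term, the coefficient of $z$ is convex in $\eta$. It equals $13/16$ at $\eta=0$ and is below $3/2$ at $\eta=1/4$, so it is at most $13/16+3\eta$. The second term is at most $z\eta$, since $h\log(2/h)\le2\exp(-1)<3/4$. Inserting these bounds in (2.9) gives

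$$L\le pz\big(\tfrac{13}{16}+4\eta\big)-\log(1+z)-\frac\eta2.$$

Under (A), $L\le(29/48-2/3)z\le0$. Under (B) with $z\le1/8$, we have $4\eta z\le\eta/2$ and $\log(1+z)\ge15z/16$, so again $L\le0$. Under (B) with $z>1/8$, we use $4\eta z-\eta/2\le z-1/8$ and (2.8) to get

$$L-\log\tau\le\big(\tfrac{55}{48}-2\big)z-\tfrac18+\tfrac2{17}<-\tfrac1{30}.$$

This establishes (2.6) in every case. $\square$

We next average (2.5) over a stationary law of the chain (2.2). A step cannot enlarge the support of $\nu$. In stationarity, $\nu$ and $\nu^+$ have the same law, so they have the same support almost surely. Every stationary law is thus a finite mixture of stationary laws with fixed supports.

**Lemma 2.3.** *Let $\nu$ have a stationary law with fixed support $S$, and put $\gamma=-\mathbb Ef(\nu)$. Then*

$$\mathbb E\,\varphi(\lambda/h)=-\gamma\qquad\text{for all }\lambda\in S. \tag{2.10}$$

*Suppose in addition that $p\le1/3$, or that $p=1$ and $S$ does not meet $(\frac1{36}\max S,\frac12\max S]$. Then*

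$$\gamma\ge\frac{p^2}{755\,\kappa}.$$

*Proof.* Suppose real random variables $X,X^+$ have the same law and $(X^+-X)_+$ is integrable. Then $X^+-X$ is integrable with mean zero. Indeed, after both variables are truncated to $[-K,K]$, the positive and negative parts of their difference have equal means. Both parts converge monotonically as $K\to\infty$.

Apply this to $X=\log\nu(\{\lambda\})$. Its increment is $2\log|1-\theta\lambda/h|-\log Q_0$, whose positive part is integrable by (2.3). This proves (2.10).

If $S$ is a single point, then $\gamma=-\varphi(1)=p$ and we are done. Otherwise rescale so that $\max S=1$. Then $\min S\ge\kappa^{-2}$. Let $\Lambda$ be the second largest point of $S$.

By (2.10) and Lemma 2.1(i), $\Lambda\le p/2$. Our assumptions therefore give $2\Lambda\le s_0\le1/3$, with $s_0$ as in Lemma 2.2. Since $\mathbb E\log h^+=\mathbb E\log h$, we also have $\mathbb E\log(Q_1/h)=\mathbb E\log Q_0=-2\gamma$. Together with (2.10) at $\lambda=1$, this yields

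$$\mathbb ED(\nu)=0. \tag{2.11}$$

The Gauss rule shows that $Q_1/Q_0\ge t_1$ for every real $a$. The choice $a=1$ removes the top atom, so $t_1\le\Lambda$.

Let $\theta'$ be the relaxation factor of the following step, and put $s=\theta'\Lambda\le s_0$. Given $\nu$, the event $s\ge t_1$ has a probability $p_\nu\in[1/2,1]$. On this event Lemma 2.2 applies with both values of $c$. On its complement, $\log|1-s/h^+|\le0$. Hence

$$\mathbb E\big[\varphi(\Lambda/h^+)\mid\nu\big]\le-p_\nu\Big(\max\Big\{D(\nu),\frac{D(\nu)}2\Big\}+\frac{\mathbf 1_{\mathcal B}(\nu)}{30}\Big)\le-\frac{D(\nu)}2-\frac{\mathbf 1_{\mathcal B}(\nu)}{60}.$$

Averaging and using (2.10) and (2.11), we find

$$\gamma\ge\frac1{60}\,\mathbb P(\nu\in\mathcal B). \tag{2.12}$$

To estimate this probability, suppose that

$$|1-a|\le\frac1{2\kappa}\sqrt{\frac{1-h}h}. \tag{2.13}$$

Since $h\ge\kappa^{-2}$, this forces $1/2\le a\le3/2$. Using $\Lambda\le1/6$ and $\nu(\{1\})\le h$, we get

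$$\int\lambda(1-2\lambda)(1-a\lambda)^2d\nu\ge\frac1{\kappa^2}\cdot\frac23\cdot\frac9{16}(1-h)-h(1-a)^2\ge0.$$

Thus $\nu^+\in\mathcal B$. Condition (2.13) describes an interval of values of $\theta$ inside $(0,2)$, of length $\sqrt{h(1-h)}/\kappa$. By stationarity,

$$\mathbb P(\nu\in\mathcal B)\ge\frac p{2\kappa}\,\mathbb E\sqrt{h(1-h)}. \tag{2.14}$$

It remains to show that $h$ does not stay near $0$ and $1$. Since $q\le1/h$, we have $Q_0\le1-h+h(1-a)^2$. Therefore (2.10) at $\lambda=1$ gives

$$0=\mathbb E\log\frac{Q_0}{(1-a)^2}\le\mathbb E\log h+\mathbb E\log\Big(1+\frac{h(1-h)}{(\theta-h)^2}\Big)\le\mathbb E\log h+\pi\,\mathbb E\sqrt{h(1-h)}.$$

Here we used Lemma 2.1(ii) for the uniform part and $|\theta-h|\ge1$ for $\theta=2$. On the other hand, Lemma 2.1(i) gives $-\gamma\le2\,\mathbb E\log(1/h)-p$. It follows that

$$\mathbb E\sqrt{h(1-h)}\ge\frac{p-\gamma}{2\pi}.$$

Combining this with (2.12) and (2.14) gives $240\pi\kappa\gamma\ge p(p-\gamma)$. The claim follows because $240\pi+1<755$. $\square$

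We can now prove the main theorem.

**Theorem 2.1.** *Let $0<p\le1/3$. For every matrix $A$ without zero rows there is $\zeta_0=\zeta_0(A,p)>0$ with the following property. If (1.1) is consistent, $x_0\in\operatorname{range}(A^T)$ and $0\le\zeta\le\zeta_0$, then the error of Algorithm 1 is nonincreasing and*

$$\limsup_{k\to\infty}\|x_k-x^*\|_2^{1/k}\le\exp\Big(-\frac{p^2}{800\,\kappa}\Big)\quad\text{almost surely}. \tag{2.15}$$

*Proof.* Monotonicity is (2.1). Put $\gamma_1=p^2/(780\kappa)$ and $\gamma_2=p^2/(800\kappa)$.

First let $\zeta=0$. Each step multiplies $e^THe$ by its factor $Q_{0,k}$, so

$$\log\frac{\|e_T\|_2}{\|e_0\|_2}\le\log\kappa+\frac12\sum_{k<T}\log Q_{0,k}. \tag{2.16}$$

We claim that some integer $T\ge1$ satisfies

$$\mathbb E\log\|e_T\|_2\le-\gamma_1T\qquad\text{for all unit }e_0\in\operatorname{range}(A^T). \tag{2.17}$$

Otherwise, choose a violating initial vector for each $T$, and let $\Pi_T$ be the average of the laws of $\nu_0,\dots,\nu_{T-1}$ for that vector. By (2.16),

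$$\int f\,d\Pi_T\ge-\gamma_1-T^{-1}\log\kappa.$$

By compactness and the Feller property, a subsequence converges weakly to a stationary law $\Pi$. Since $f$ is continuous, $\int f\,d\Pi\ge-\gamma_1$. This contradicts Lemma 2.3, and (2.17) follows.

Fix this $T$. We next claim that there are $\zeta_0>0$ and $K<\infty$ such that

$$\mathbb E\max\{\log\|e_T\|_2,-K\}\le-\gamma_2T \tag{2.18}$$

for all $\zeta\le\zeta_0$ and all unit $e_0\in\operatorname{range}(A^T)$. If not, there are violations with $\zeta_j\to0$, $K_j\to\infty$ and unit vectors $e_0^{(j)}\to e_0$. Run all these iterations with the same random numbers.

Almost surely, the run from $e_0$ with $\zeta=0$ has nonzero errors, by (2.3). The selection rule gives

$$\|u_k-r_k\|_2\le\sqrt{m\zeta}\,\|r_k\|_2.$$

Induction on $k$ then shows that $e_k^{(j)}\to e_k$ almost surely for $k\le T$. The integrands in (2.18) are nonpositive. The reverse Fatou lemma and (2.17) thus bound the upper limit of their expectations by $-\gamma_1T<-\gamma_2T$. This contradiction proves (2.18).

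Finally, fix $\zeta\le\zeta_0$ and set

$$X_j=\max\Big\{\log\frac{\|e_{(j+1)T}\|_2}{\|e_{jT}\|_2},-K\Big\},$$

with $X_j=-K$ if $e_{jT}=0$. These variables lie in $[-K,0]$. The error iteration is homogeneous, so (2.18) bounds the conditional mean of $X_j$ given the past by $-\gamma_2T$. The strong law for bounded martingale differences gives (2.15) along multiples of $T$. Monotonicity extends it to all $k$. $\square$

For the purely uniform law we obtain the same order under a condition on the upper part of the spectrum.

**Theorem 2.2.** *Let (1.1) be consistent, and take $p=1$ and $\zeta=0$. Suppose that $\hat A$ has no singular value in $(\sigma_{\max}/6,\sigma_{\max}/\sqrt2]$. If $x_0\in\operatorname{range}(A^T)$ and $P_N(x_0-x^*)\ne0$, then (2.15) holds with $p=1$.*

*Proof.* Let $\Pi_T$ now denote the empirical distribution of $\nu_0,\dots,\nu_{T-1}$. Almost surely, all its weak limit points are stationary. This follows from the Feller property and the martingale strong law, applied to a countable dense set of continuous test functions.

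The variables $\log Q_0$ and $\log|1-\theta\lambda_N/h|$ have uniformly bounded conditional second moments. Another application of the strong law gives, almost surely,

$$0\ge\frac1{2T}\log\nu_T(\{\lambda_N\})=\int\big(\varphi(\lambda_N/h)-f\big)\,d\Pi_T+o(1).$$

The integrand is continuous, so its integral is nonpositive under every limit point $\Pi$.

Decompose $\Pi$ according to the support $S$. By (2.10), a component with $\lambda_N\in S$ has integral zero. By (2.10) and Lemma 2.1(i), every other component has integral at least $\log(\lambda_N/\max S)>0$. Hence only supports containing $\lambda_N$ occur.

Lemma 2.3 now gives $\int f\,d\Pi\le-1/(755\kappa)$ for every limit point. The result follows from (2.16) and the strong law for $\log Q_0$. $\square$

When $\zeta=0$, the proofs use only the recursion $e^+=(I-aH)e$ and make no use of row normalization. This gives a consequence for quadratic minimization.

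**Corollary 2.1.** *Let $B$ be symmetric positive definite, $y^*=B^{-1}d$ and $g_k=By_k-d$. With $\delta_k$ as in Algorithm 1, let*

$$y_{k+1}=y_k-(2-\delta_k)\frac{g_k^Tg_k}{g_k^TBg_k}\,g_k.$$

*If $0<p\le1/3$, then for every $y_0$,*

$$\limsup_{k\to\infty}\|y_k-y^*\|_B^{1/k}\le\exp\Big(-\frac{p^2}{800\sqrt{\operatorname{cond}(B)}}\Big)\quad\text{almost surely}.$$

*The bound also holds for $p=1$, the random method of [10], if $B$ has no eigenvalue in $(\lambda_{\max}/36,\lambda_{\max}/2]$ and $g_0$ has a nonzero component in the top eigenspace.*

*Proof.* The vectors $e_k=B^{1/2}(y_k-y^*)$ follow the recursion above with $H=B$, and $\lambda_N/\lambda_1=\operatorname{cond}(B)$. $\square$

A step of Algorithm 1 costs one random draw more than a step of GABK. It needs one product with $\hat A$ and one with the transpose of the selected rows. Only the current iterate is carried to the next step.

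## 3. Examples

The two examples below are analytic. We report no numerical experiments.

### 3.1. Example 1: a fixed extrapolation parameter

Fix $\delta\in(0,2)$. Let $A$ be any matrix whose $\kappa$ is large enough that

$$h_*=\frac{(2-\delta)(\lambda_1+\lambda_N)}2\in(\lambda_1,\lambda_N).$$

Choose $e_0$ in the sum of the two extreme eigenspaces so that $h=h_*$. For $\zeta=0$, the stepsize is $a=2/(\lambda_1+\lambda_N)$. The two components are multiplied by numbers of equal modulus and opposite sign, so $\nu$ does not change. This is the classical zigzag, and

$$\|e_k\|_2=\Big(\frac{\kappa^2-1}{\kappa^2+1}\Big)^k\|e_0\|_2.$$

The residual alternates between two directions. For all sufficiently small $\zeta>0$, rule (1.2) discards only zero entries along this orbit, so the formula remains valid.

Thus GABK with this fixed parameter needs order $\kappa^2$ steps per digit. On the same system, with the same starting point and a sufficiently small threshold, Algorithm 1 with $p=1/3$ asymptotically needs $O(\kappa)$.

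### 3.2. Example 2: coherent rows

Suppose that some unit vector $v$ satisfies $|\hat A^{(i)}v|^2\ge36/37$ for every row $\hat A^{(i)}$. Then $\lambda_N\ge36m/37$. Since $\operatorname{tr}H=m$, every other eigenvalue is at most $m/37\le\lambda_N/36$.

The spectral condition of Theorem 2.2 therefore holds, however the remaining singular values are distributed. For these nearly parallel equations and $\zeta=0$, purely uniform extrapolation gives the accelerated rate from almost every starting point in $\operatorname{range}(A^T)$.

## 4. Conclusions

The extrapolation parameter of GABK can change the order of its asymptotic convergence. One fixed distribution for $\delta$ gives the factor $\exp(-\Omega(1/\kappa))$ on every consistent system, provided the greedy threshold is sufficiently small. The same distribution gives square-root acceleration of steepest descent on every positive definite quadratic, while keeping the method monotone and memoryless.

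We have not optimized the constants, and three questions remain open here. The compactness argument gives no bound on the length of the initial transient. It also gives no explicit value of $\zeta_0$, so it does not cover a prescribed threshold such as the value $0.2$ used in [6]. Finally, for the purely uniform law we have not removed the spectral condition of Theorem 2.2.
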